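\documentclass[11pt,a4paper]{article}
\usepackage{times,amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\mfr}{M_{fr}}
\newcommand{\mmu}{M_{mu}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Recruiting bidders instead of learning the prior\\ when some agents are profiled}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sale of one item to $n$ strategic bidders and $k$ \emph{profiled} agents, who do not bid but whose valuations are predicted. All valuations are drawn independently from the same regular distribution. Following Caragiannis and Kalantzis, our benchmark is the optimal revenue of a seller who knows the distribution and has correct predictions. We ask how many additional strategic bidders allow a seller who does \emph{not} know the distribution to earn this benchmark in full. Without profiled agents, the answer is one, by the theorem of Bulow and Klemperer. We show that a single profiled agent raises it to $\ln n+O(1)$, and that in general it is $\Theta(k\log(1+n/k))$. The lower bound applies to every prior-independent truthful mechanism. The upper bound uses two mechanisms. The first is a second-price auction in which a profiled agent gets the first refusal. We determine exactly how many additional bidders it needs; for $k=1$, this is within two of the best possible. It also keeps the second-price revenue however wrong the predictions are. The second mechanism adds a markup and is asymptotically better when profiled agents dominate the market.
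\end{abstract}

\section{Introduction}

A seller who wants more revenue can study her buyers or look for more of them. \citet{BK96} proved that a little of the second activity replaces all of the first. For independent valuations from a common regular distribution, the second-price auction with one additional bidder earns at least as much as the auction that is tailored to the distribution.

A seller may also have information about individual buyers. \citet{CK25} model this with a market in which a strategic bidder submits a bid, while a \emph{profiled} agent only answers a price offer and the seller has a prediction of her valuation. If the prediction is correct, the profiled agent acts as an honest bidder and can be charged her whole valuation. The optimal revenue in this case is their benchmark. Both mechanisms they propose need to know the distribution.

Is one additional bidder still a substitute for this knowledge? The argument of Bulow and Klemperer does not apply. In a market of strategic bidders, the distribution serves only to decide whether to sell. With a profiled agent, it is needed to decide \emph{to whom} to sell, since the virtual valuation of a bidder must be compared with the actual valuation of the profiled agent.

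We study the question for $n$ strategic bidders and $k$ profiled agents. Let $t^*(n,k)$ be the least number of additional strategic bidders with which some truthful mechanism that does not depend on the distribution earns the benchmark of the original market, for every regular distribution, when the predictions are correct. We prove that
\[
t^*(n,k)=\Theta\bigl(k\log(1+n/k)\bigr),\qquad\text{and}\qquad t^*(n,k)=k\ln(n/k)+O(k)\quad\text{for } n\ge k .
\]
So, although one profiled agent is a vanishing share of a large market, her presence makes the required number of additional bidders unbounded.

Our first mechanism, the \emph{first-refusal mechanism} $\mfr$, runs a second-price auction among the bidders. If the highest prediction is at least the auction price, the item is first offered to that profiled agent at her predicted valuation. We show that $t$ additional bidders suffice for $\mfr$ if and only if
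\begin{equation}\label{eq:criterion}
t\ \ge\ \sum_{i=0}^{n+t-1}\frac{k}{k+i}.
\end{equation}
For $k=1$, this says that $t$ is at least the harmonic number $H_{n+t}$. When $n\ge k$, the same $t$ also protects against arbitrarily wrong predictions: the mechanism then earns at least the optimal revenue from $n+k$ strategic bidders.

We next show that the logarithm is not a defect of this particular mechanism. For $k=1$ and every $n$, no mechanism saves more than two bidders over $\mfr$. In the two-agent market of Caragiannis and Kalantzis, none saves anything, and $t^*(1,1)=2$. The situation changes when $k$ is much larger than $n$. There, $\mfr$ needs $\Theta(\sqrt{nk})$ additional bidders. Our second mechanism, the \emph{markup mechanism} $\mmu$, needs only $O(n)$, whatever the number of profiled agents.

Section~\ref{sec:prelim} defines the model and Section~\ref{sec:warmup} develops the tools for our analysis. Mechanism $\mfr$ is analyzed in Section~\ref{sec:fr}, the lower bounds are in Section~\ref{sec:lower}, and mechanism $\mmu$ follows in Section~\ref{sec:markup}. Section~\ref{sec:discussion} shows that the logarithm disappears for monotone hazard rate distributions and lists open problems.

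\paragraph{Related work.}
The model and the benchmark are those of \citet{CK25}, who treat $n=k=1$ and prove constant approximations for a known monotone hazard rate distribution. \citet{LMM25} and \citet{TTW26} study other Bayesian models of unreliable value predictions. We know of no earlier bound on the number of additional bidders needed in the presence of profiled or honest agents.

This number is called \emph{competition complexity} by \citet{EFFTW17}. For additive bidders and many items, it was settled for the VCG auction by \citet{BW19} and \citet{DRWX24}. Their rates resemble ours, and the duality benchmark in this line of work also mixes valuations with virtual valuations. There, however, all valuations are private and the lower bounds concern selling the items separately. \citet{LP18} and \citet{BCFLW25} compete with the optimal welfare under stronger distributional assumptions, \citet{BGG20} consider gains from trade in two-sided markets, and \citet{BFL26} consider multi-unit auctions.

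We borrow several ideas from prior-independent auction design \citep{DRY10,AB20}. Reducing to triangular revenue curves is standard \citep{AHNPY15,HJL20}. Marking up the second price is due to \citet{FILS15}; our markup is proportional to a gap between two reports, not to a report. Our lower bounds average over distributions that generate the same inputs, in the spirit of \citet{HJ21}. Finally, $\mfr$ is named after the classical right of first refusal \citep{BLR05}, whose holder pays the auction price instead of a personalized one.

\section{Preliminaries}\label{sec:prelim}

There are $n\ge1$ strategic bidders and $k\ge1$ profiled agents, with valuations drawn independently from a distribution $F$. We describe $F$ by quantiles. An agent draws $u$ uniformly from $(0,1)$ and has valuation $V(u)$, where $V$ is non-negative and non-increasing; $V(1)$ denotes the limit at $1$. We call $F$ \emph{regular} if it has finite mean and the revenue curve $R(u)=uV(u)$ is concave. The \emph{virtual valuation} at quantile $u$ is $\phi(u)=R'(u)$. When $F$ has a density $f$, this is the usual $z-(1-F(z))/f(z)$ at $z=V(u)$. As is common in prior-independent design, the definition allows an atom at the top of the support, and our lower bounds use such atoms.

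A mechanism, possibly randomized, receives a bid from each strategic bidder and a prediction for each profiled agent. It may make a price offer to a profiled agent, who accepts if the price does not exceed her valuation. All our mechanisms are \emph{truthful}: bidding her valuation is a dominant strategy for each strategic bidder and gives her non-negative utility. A mechanism is \emph{prior-independent} if it does not depend on $F$. Unless we say otherwise, predictions are correct.

Define the \emph{score} of a strategic bidder as her virtual valuation and the score of a profiled agent as her valuation. By \citet{M81}, the expected revenue of any truthful mechanism is at most the expected score of the agent who gets the item, where an unsold item counts as zero. A seller who knows $F$ can sell to an agent of highest score and attain this bound. The benchmark is therefore
\[
\OPT(n,k)=\E[\text{highest score among $n$ strategic bidders and $k$ profiled agents}].
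\]
A prior-independent truthful mechanism for $N=n+t$ strategic bidders and $k$ profiled agents \emph{meets the benchmark} if its expected revenue is at least $\OPT(n,k)$ for every regular $F$. Then $t^*(n,k)$ is the least $t\ge 0$ for which such a mechanism exists. Throughout, we write $m=N+k$ and $H_j=\sum_{i=1}^j1/i$.

We now define mechanism $\mfr$ for $N\geq 2$. Let $p$ be the second-highest bid. If the highest prediction is at least $p$, the item is offered to the corresponding profiled agent at that prediction. If no offer is made, or if it is declined, the highest bidder gets the item at price $p$.

The mechanism is truthful, even with wrong predictions. A bidder can win only by bidding highest. In that case, $p$ is the highest competing bid, so neither her price nor the offer depends on her bid. The revenue is always at least $p$. With correct predictions it equals $\max\{p,Y\}$, where $Y$ is the highest valuation of a profiled agent.

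In the protocol of \citet{CK25}, a declined item remains unsold. With correct predictions, no offer of our mechanisms is declined, so all our bounds on $t^*$ hold in that protocol too. Returning to the bidders matters only for Corollary~\ref{cor:fr}(c).

\section{Analysis warm-up}\label{sec:warmup}

For $q\in(0,1)$, let $F_q$ be the truncated equal-revenue distribution, with $V(u)=1/\max\{u,q\}$. It has an atom of mass $q$ at $1/q$. The virtual valuation is $1/q$ on the atom and $0$ elsewhere. \emph{We write $y=1-q$ throughout.} Every regular quantile function is a combination of these functions and a constant.

\begin{lemma}\label{lem:decomp}
For every regular $F$, the function $W(w)=V(1/w)$ is concave, and there is a measure $\nu$ on $(0,1)$ such that, for almost every $u$,
\[
V(u)=V(1)+\int\Bigl(\frac1{\max\{u,q\}}-1\Bigr)\ud\nu(q),\qquad
\phi(u)=V(1)+\int\Bigl(\frac{\one\{u<q\}}{q}-1\Bigr)\ud\nu(q).
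\]
The first identity holds for every $u$.
\end{lemma}

\begin{proof}
The function $W(w)=wR(1/w)$ is non-decreasing on $[1,\infty)$, and it is concave because $R$ is. Since the mean is finite, $W(w)/w=R(1/w)\to0$, so the slope of $W$ tends to $0$. Hence, $W(w)=W(1)+\int(\min\{w,x\}-1)\ud\mu(x)$ for the measure $\mu=-W''$ on $(1,\infty)$. Substituting $q=1/x$ gives the first identity. Multiplying it by $u$ and differentiating gives the second.
\end{proof}

For $j\ge1$, define
\[
I_j(q)=\int_q^1\Pr[\Bin(j,s)\le1]\cdot\frac{(1-s)^k}{s^2}\ud s .
\]
We omit the argument $q$ when it is clear. These quantities measure what the strategic bidders add to the revenue $\E[Y]$ that is available from the profiled agents alone.

\begin{lemma}\label{lem:gains}
For every regular $F$,
\[
\OPT(n,k)\le\E[Y]+\int(1-y^n)\,I_1\ud\nu(q),
\]
with equality when $\nu$ is a point mass. The expected revenue of $\mfr$ with $N$ strategic bidders is exactly $\E[Y]+\int(I_1-I_N)\ud\nu(q)$.
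\end{lemma}

\begin{proof}
Let $a$ and $b$ be the smallest quantiles among the strategic bidders and the profiled agents, respectively. Then $\OPT(n,k)=\E[Y]+\E[(\phi(a)-V(b))^+]$. By Lemma~\ref{lem:decomp},
\[
(\phi(a)-V(b))^+\le\int\Bigl(\frac{\one\{a<q\}}q-\frac1{\max\{b,q\}}\Bigr)^{+}\ud\nu(q)
=\int\one\{a<q\}\int_q^1\frac{\one\{s<b\}}{s^2}\ud s\ud\nu(q),
\]
with equality for a point mass. The first claim follows since $a$ and $b$ are independent, $\Pr[a<q]=1-y^n$, and $\Pr[b>s]=(1-s)^k$.

Now let $c$ be the second-smallest quantile among $N$ strategic bidders. The revenue of $\mfr$ exceeds $Y$ by
\[
(V(c)-V(b))^+=\int\!\!\int_q^1\frac{\one\{c\le s<b\}}{s^2}\ud s\ud\nu(q).
\]
The second claim follows since $\Pr[c\le s]=1-\Pr[\Bin(N,s)\le1]$.
\end{proof}

Define $\theta_j=j/(j+k)$ and $g(N)=\sum_{j=1}^{N-1}\theta_j$. The next lemma can be read as follows: the $(j+1)$-st bidder in $\mfr$ is worth at least $\theta_j$ bidders in the optimal mechanism.

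\begin{lemma}\label{lem:key}
For every $q\in(0,1)$, we have $I_j=\sum_{i\ge j}\theta_iy^{i+k}$ and $I_N\le y^{g(N)}I_1$.
\end{lemma}

\begin{proof}
We have $\Pr[\Bin(j,s)\le1]-\Pr[\Bin(j+1,s)\le1]=js^2(1-s)^{j-1}$. Integrating gives $I_j-I_{j+1}=\theta_jy^{j+k}$. Since $I_j\to0$ as $j\to\infty$, the series follows. In particular, $I_{j+1}\le y^{j+k+1}/q$. Therefore,
\[
\frac{I_j}{I_{j+1}}=1+\frac{\theta_jy^{j+k}}{I_{j+1}}\ge1+\theta_j\cdot\frac qy\ge\Bigl(1+\frac qy\Bigr)^{\theta_j}=y^{-\theta_j},
\]
where the second inequality is Bernoulli's. Multiplying over $j=1,\dots,N-1$ completes the proof.
\end{proof}

\section{The first-refusal mechanism}\label{sec:fr}

\begin{theorem}\label{thm:fr}
Mechanism $\mfr$ with $N=n+t$ strategic bidders meets the benchmark if and only if $g(N)\ge n$. This condition is equivalent to \eqref{eq:criterion}.
\end{theorem}

\begin{proof}
The equivalence holds because $g(N)=N-\sum_{i=0}^{N-1}k/(k+i)$. If $g(N)\ge n$, Lemma~\ref{lem:key} gives $I_1-I_N\ge(1-y^n)I_1$ for every $q$. By Lemma~\ref{lem:gains}, the mechanism meets the benchmark.

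Conversely, if it meets the benchmark, then Lemma~\ref{lem:gains} applied to $F_q$ gives $I_1-I_N\ge(1-y^n)I_1$ for every $q$. Let $q\to0$ and use the series in Lemma~\ref{lem:key}. The left-hand side tends to $g(N)$. Since $\theta_i\to1$, we have $qI_1\to1$, so the right-hand side tends to $n$.
\end{proof}

\begin{corollary}\label{cor:fr}
\begin{enumerate}
\item[(a)] If $n\ge k$, then $\mfr$ meets the benchmark with $t=\lceil k\ln(n/k)+3k\rceil$.
\item[(b)] If $n\le k$, the least $t$ with which $\mfr$ meets the benchmark is $\Theta(\sqrt{nk})$.
\item[(c)] If $n\ge k$ and $t$ satisfies \eqref{eq:criterion}, then, for every regular $F$ and arbitrary predictions, the expected revenue of $\mfr$ is at least the optimal revenue from $n+k$ strategic bidders.
\end{enumerate}
\end{corollary}

\begin{proof}
The sum in \eqref{eq:criterion} lies between $k\ln(1+N/k)$ and $1+k\ln(1+N/k)$.

For (a), let $r=n/k$. Then $1+N/k\le r+\ln r+5\le6r$, so the sum is at most $k(1+\ln6+\ln r)\le t$.

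For (b), observe that
\begin{equation}\label{eq:g}
\frac{N(N-1)}{2(N+k)}\le g(N)\le\frac{N^2}{2k}.
\end{equation}
Hence, $N\ge\sqrt{2nk}$ is necessary and $N\ge2n+1+\sqrt{2nk}$ is sufficient. The claim follows since $n\le\sqrt{nk}$.

For (c), condition \eqref{eq:criterion} implies $t/k\ge\ln(2+t/k)$, which forces $t>k$. So $N\ge n+k+1$. The revenue of $\mfr$ is never below the second-highest bid. By \citet{BK96}, the expectation of this bid is at least the optimal revenue from $N-1\geq n+k$ strategic bidders.
\end{proof}

\section{Limits of prior-independent mechanisms}\label{sec:lower}

Suppose that the highest report comes from a strategic bidder. If her bid is at the top of the support, her score is the highest and she should get the item. If the support extends further, her score may be low and a profiled agent should get it. A prior-independent mechanism cannot tell these cases apart.

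Define the \emph{loss} of a mechanism with $N$ strategic bidders as $\OPT(N,k)$ minus its expected revenue. The loss is at least the expected difference between the highest score and the score of the winner, and this difference is never negative. A mechanism that meets the benchmark has loss at most $\OPT(N,k)-\OPT(n,k)$.

\begin{lemma}\label{lem:loss}
If some mechanism with $N=n+t$ strategic bidders meets the benchmark, then $t\ge(n+k+2)L$, where
\[
L=Nk\int_0^1\!\!\int_a^1(1-a)^{N-1}(1-b)^{k-1}\,\frac{\min\{b-a,a\}}{b}\ud b\ud a .
\]
\end{lemma}

\begin{proof}
Draw $q$ uniformly from $(0,1)$ and then draw all valuations from $F_q$. We identify each valuation with its reciprocal. Under $F_q$, the reciprocal equals $q$ with probability $q$ and has density $1$ on $(q,1)$.

Consider an input in which all reciprocals are distinct and the smallest one, $a$, belongs to a strategic bidder. Let $b>a$ be the smallest reciprocal of a profiled agent. Let $x$ be the probability that the mechanism sells to the top bidder on this input. It does not depend on $q$. The input arises in two ways.
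\begin{itemize}
\item We have $q=a$, and the top bidder is on the atom. This contributes density $a$. Her score is $1/a$ and all other scores are at most $1/b$. The score lost is at least $(1-x)(1/a-1/b)$.
\item We have $q<a$, and nobody is on the atom. This contributes density $\int_0^a\ud q=a$. Her score is $0$, while a profiled agent has score $1/b$. The score lost is at least $x/b$.
\end{itemize}
Whatever $x$ is, the input contributes at least $a\cdot\min\{1/a-1/b,\,1/b\}=\min\{b-a,a\}/b$. There are $N$ choices for the top bidder and $k$ for the top profiled agent, and the remaining reciprocals fill a volume of $(1-a)^{N-1}(1-b)^{k-1}$. So the loss, averaged over $q$, is at least $L$.

On the other hand, by Lemmas~\ref{lem:gains} and~\ref{lem:key}, the loss under $F_q$ is at most
\[
(y^n-y^N)\,I_1\le tq\,y^n\cdot\frac{y^{k+1}}q=t\,y^{n+k+1}.
\]
The average of this bound over $q$ is $t/(n+k+2)$.
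\end{proof}

\begin{lemma}\label{lem:L}
We have $L\ge\dfrac{Nk}{4m(m-1)}$ and $L\ge\dfrac{k}{N+1}\,(H_{N+1}-H_{k-1}-2\ln2)$.
\end{lemma}

\begin{proof}
For the first bound, use $1-a\ge1-b$ and $\int_0^b\min\{b-a,a\}\ud a=b^2/4$. This gives $L\ge\frac{Nk}4\int_0^1b(1-b)^{m-2}\ud b$, which is the claim.

For the second bound, observe that
\[
\int_a^1\frac{\min\{b-a,a\}}b\ud b\ge a\,(1-2\ln2-\ln a).
\]
Indeed, equality holds for $a\le1/2$. For $a>1/2$, the left-hand side exceeds the right-hand side by $\int_1^{2a}(2a-b)/b\ud b\ge0$. Also, $\int_0^1(1-(1-b)^{k-1})/b\ud b=H_{k-1}$. So inserting the factor $(1-b)^{k-1}$ lowers the displayed integral by at most $aH_{k-1}$. The claim now follows from
\[
N\int_0^1a(1-a)^{N-1}\ud a=\frac1{N+1},\qquad
N\int_0^1a(1-a)^{N-1}\ln\frac1a\ud a=\frac{H_{N+1}-1}{N+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n$ and $k$, we have $t^*(n,k)\ge\min\{n,k\}/9$ and $t^*(n,k)\ge k\ln(n/k)-2k$. For $k=1$, mechanism $\mfr$ meets the benchmark with $t^*(n,1)+2$ additional bidders.
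\end{theorem}

\begin{proof}
Let $t=t^*(n,k)$ and $N=n+t$. Suppose that $t<\min\{n,k\}/9$. Then $t<(n+k)/18$, so $(n+k+2)/(m-1)\ge18/19$. Also, $Nk/m\ge\min\{n,k\}/2$. Lemma~\ref{lem:loss} and the first bound of Lemma~\ref{lem:L} give $t\ge\frac9{76}\min\{n,k\}$, a contradiction.

For the second claim, let $r=n/k$. We may assume that $\ln r>2$ and $t\le k\ln r$. Then
\[
\frac{n+k+2}{N+1}\ge\frac n{n+t}\ge1-\frac{\ln r}r\qquad\text{and}\qquad H_{N+1}-H_{k-1}\ge\ln r .
\]
Lemma~\ref{lem:loss} and the second bound of Lemma~\ref{lem:L} give
\[
t\ge k\Bigl(1-\frac{\ln r}r\Bigr)(\ln r-2\ln2)\ge k\Bigl(\ln r-2\ln2-\frac{\ln^2r}r\Bigr)\ge k(\ln r-2),
\]
where we used $\ln^2r/r\le4/e^2$.

Finally, let $k=1$. The same two lemmas give
\[
H_{N+1}\le\frac{t(N+1)}{n+3}+2\ln2=t+\frac{t(t-2)}{n+3}+2\ln2 .
\]
By Theorem~\ref{thm:fr}, we must show that $H_{N+2}\le t+2$. Otherwise, $N+2>e^{t+1}$, and so $n+3>e^{t+1}-t$. Since $t\ge1$ and $e^{t+1}\ge5t^2$, both $t(t-2)/(n+3)$ and $1/(N+2)$ are below $1/4$. Then $H_{N+2}<t+2\ln2+1/2<t+2$, a contradiction.
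\end{proof}

For the two-agent market, we obtain the exact answer by also hiding the location of the distribution.

\begin{theorem}\label{thm:two}
We have $t^*(1,1)=2$.
\end{theorem}

\begin{proof}
Since $H_3<2$, Theorem~\ref{thm:fr} gives $t^*(1,1)\le2$. Additional bidders can be ignored, so it remains to rule out $t=1$. Suppose that a mechanism with $N=2$ meets the benchmark.

Let $\eps\to0$ and write $\Lambda=\ln(1/\eps)$. For $T\in[1,2]$ and $y\in[\eps^2,\eps]$, shift $F_q$ so that its atom is at $T$. The shifted distribution is regular, has support $[T-y/q,T]$, and has density between $q^2$ and $1$ below $T$. The virtual valuation is $T$ on the atom and $T-1/q$ elsewhere. By Lemmas~\ref{lem:gains} and~\ref{lem:key}, the loss is at most $(y-y^2)I_1=(1+o(1))\,y^3/2$. We integrate the loss against the measure $y^{-4}\ud y\ud T$. The result is at most $(1/2+o(1))\Lambda$.

Now consider an input with three distinct valuations, whose highest, $z\in[1,2-\eps]$, belongs to a strategic bidder. Let the lowest be $z-w$, with $w\in[\eps^2,\eps/\Lambda]$, and let the valuation of the profiled agent be $z-d$. Let $x$ be the probability of selling to the top bidder. We count two ways in which this input arises; all error terms are uniform over these inputs.
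\begin{itemize}
\item We have $T=z$ and $y\ge w$. This contributes density $(1-o(1))\int_w^\eps y^{-4}\ud y=(1-o(1))/(3w^3)$. The score lost is at least $(1-x)d$.
\item We have $z<T\le z-w+y$. This contributes density $(1-o(1))\int_w^\eps(y-w)y^{-4}\ud y=(1-o(1))/(6w^2)$. The score of the profiled agent exceeds that of the top bidder by at least $1/q-y/q=1$, so the score lost is at least $x$.
\end{itemize}
Up to a factor $1-o(1)$, the input therefore contributes at least $\min\{d/(3w^3),\,1/(6w^2)\}$. Fix $z$ and $w$ and integrate over the middle valuation. If the profiled agent is lowest, then $d=w$ and we get $1/(6w)$. If she is in the middle, then $d$ ranges over $(0,w)$ and we get $1/(8w)$. There are two choices for the top bidder. Integrating over $z$ and $w$, the total is at least
\[
(1-o(1))\cdot2\Bigl(\frac16+\frac18\Bigr)(\Lambda-\ln\Lambda)=\Bigl(\frac7{12}-o(1)\Bigr)\Lambda .
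\]
This contradicts the upper bound for small $\eps$.
\end{proof}

\section{Achieving the benchmark with fewer bidders}\label{sec:markup}

Mechanism $\mfr$ earns more than $Y$ only when \emph{two} bidders beat all profiled agents. When $k$ is large, this is rare, which explains the bound $\sqrt{nk}$. Mechanism $\mmu$ profits from a single high bidder.

Let $\eta=1/12$. Sort all bids and predictions together as $z_1\ge z_2\ge z_3\ge\cdots$, breaking ties in a fixed order of the agents.
\begin{itemize}
\item If $z_1$ is a prediction, the item is offered to that profiled agent at price $z_1$.
\item If $z_1$ and $z_2$ are bids, the top bidder gets the item at price $z_2$.
\item If $z_1$ is a bid and $z_2$ is a prediction, the top bidder gets the item at price $z_2+\eta(z_2-z_3)$, provided that her bid is at least this price. Otherwise, the item is offered to the profiled agent with prediction $z_2$, at price $z_2$.
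\end{itemize}
A declined item remains unsold. Each bidder faces a threshold price that depends only on the other reports, so $\mmu$ is truthful. With correct predictions, its revenue equals that of $\mfr$ plus a \emph{bonus} of $\eta(z_2-z_3)$ whenever the marked-up price is paid.

The expected bonus is not linear in $\nu$, so it cannot be checked on the distributions $F_q$ alone. The main step is to bound it from below by a quantity that is linear.

\begin{lemma}\label{lem:bonus}
For $m\ge12$ and every regular $F$, the expected bonus is at least $\int\beta(q)\ud\nu(q)$, where
\[
\beta(q)=\frac{Nk}{20000\,m}\cdot\frac{y^m}{1+mq}.
\]
\end{lemma}

\begin{proof}
The bonus is positive only if $z_1>z_2>z_3$, so we may order the agents by quantile. The first is strategic and the second is profiled with probability $Nk/(m(m-1))$, independently of the ordered quantiles. The second-smallest quantile $s$ has density $m(m-1)s(1-s)^{m-2}$. Given $s$, the smallest is uniform on $(0,s)$. The third is $b=s+\xi(1-s)$, where $\xi$ is independent of both and has density $(m-2)(1-\xi)^{m-3}$. Write $\Delta=V(s)-V(b)$, and let $\ell$ be the length of the set $\{u<s:V(u)-V(s)\ge\eta\Delta\}$. The expected bonus is
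\[
B=Nk\cdot\E_\xi\int_0^1(1-s)^{m-2}\,\eta\Delta\,\ell\ud s .
\]

Define $a$ by $1/a=2/s-1/b$. Then $s/2\le a\le s$ and $s-a=s(b-s)/(2b-s)\le b-s$. Let $\Delta'=V(a)-V(s)$. The points $1/b$, $1/s$, and $1/a$ are equally spaced, so the concavity of $W$ gives $\Delta'\le\Delta$. We claim that
\[
\Delta\,\ell\ge\frac s2\,(\Delta'-\eta\Delta).
\]
If $\Delta'<\eta\Delta$, the right-hand side is negative. Otherwise, $\ell\ge a\ge s/2$ and $\Delta\ge\Delta'-\eta\Delta\ge 0$, which proves the claim.

We use this inequality for $\xi\le1/(4m)$ and discard the larger values of $\xi$. Let $\Delta_q$ and $\Delta'_q$ be the two differences computed for $F_q$. By Lemma~\ref{lem:decomp},
\begin{equation}\label{eq:B}
B\ge\frac{\eta Nk}2\int\E_\xi\Bigl[\one\{\xi\le\tfrac1{4m}\}\,D(q,\xi)\Bigr]\ud\nu(q),\qquad
D(q,\xi)=\int_0^1(1-s)^{m-2}s\,(\Delta'_q-\eta\Delta_q)\ud s .
\end{equation}
The integrals can be exchanged because $0\le\Delta'\le\Delta\le V(s)$ and $V$ is integrable.

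Fix $q$ and $\xi\le1/(4m)$. Put $\sigma=1-s$, so that $b-s=\xi\sigma$ and $b=1-(1-\xi)\sigma$. Define
\[
\psi(\sigma)=(1-s)^{m-2}s\Bigl(\frac1s-\frac1b\Bigr)=\frac{\xi\sigma^{m-1}}{1-(1-\xi)\sigma},\qquad K(x)=\int_0^x\psi(\sigma)\ud\sigma,
\]
and let $\sigma_0=\min\{1,y/(1-\xi)\}$ and $\lambda=(1-\xi)/(1+\xi)$.

We always have $\Delta_q\le1/s-1/b$. For $\sigma>\sigma_0$, we have $b\le q$ and so $\Delta_q=0$. For $\sigma\le\lambda\sigma_0$, we have $a\ge1-(1+\xi)\sigma\ge q$ and so $\Delta'_q=1/a-1/s=1/s-1/b$. Since $\Delta'_q\ge0$ everywhere,
\[
D(q,\xi)\ge K(\lambda\sigma_0)-\eta K(\sigma_0).
\]
Next, $1-\lambda\le2\xi$ and $1-(1-\xi)\sigma\ge\xi$ imply $1-(1-\xi)\lambda\sigma\le3\,(1-(1-\xi)\sigma)$. Hence, $\psi(\lambda\sigma)\ge\lambda^{m-1}\psi(\sigma)/3$. Also, $\lambda^m\ge1-2m\xi\ge1/2$. A change of variable gives $K(\lambda\sigma_0)\ge K(\sigma_0)/6$. As $\sigma_0\ge y$, we conclude that $D(q,\xi)\ge K(y)/12$.

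The probability density proportional to $\sigma^{m-1}$ on $(0,y)$ has mean $ym/(m+1)\geq 1-q-1/m$. By Jensen's inequality,
\[
K(y)\ge\xi\int_0^y\frac{\sigma^{m-1}}{1-\sigma+\xi}\ud\sigma\ge\frac{\xi y^m/m}{q+1/m+\xi}\ge\frac45\cdot\frac{\xi y^m}{1+mq}.
\]
Finally, $(1-\xi)^{m-3}\ge3/4$ for $\xi\le1/(4m)$, and so, for $m\ge12$,
\[
\E\bigl[\xi\cdot\one\{\xi\le\tfrac1{4m}\}\bigr]\ge\frac34\cdot\frac{m-2}{32m^2}\ge\frac5{256\,m}.
\]
Substituting in \eqref{eq:B} proves the lemma, since $\frac1{24}\cdot\frac1{12}\cdot\frac45\cdot\frac5{256}=\frac1{18432}$.
\end{proof}

\begin{theorem}\label{thm:markup}
For all $n$ and $k$, mechanism $\mmu$ with $N=10^6n$ strategic bidders meets the benchmark.
\end{theorem}

\begin{proof}
If $N\ge k$, then \eqref{eq:g} gives $g(N)\ge(N-1)/4\ge n$. So $\mfr$ meets the benchmark, and $\mmu$ earns at least as much. Assume now that $N<k$. By Lemmas~\ref{lem:gains} and~\ref{lem:bonus}, it suffices to show that, for every $q$,
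\[
(I_1-I_N)+\beta(q)\ge(1-y^n)\,I_1 .
\]

For $q\ge1/N$, the first term suffices. Since $\Pr[\Bin(N,s)\le1]$ decreases in $s$,
\[
I_N\le y^{N-1}(1+Nq)\,I_1\le e^{-0.9Nq}(1+Nq)\,y^nI_1\le y^nI_1 .
\]
Here we used $N-1-n\ge0.9N$ and the fact that $1+x\le e^{0.9x}$ for $x\ge1$.

For $q<1/N$, the second term suffices. The definition of $I_1$ gives $I_1\le y^k/q$ and $I_1\le y^k/(kq^2)$, so $q(1+kq)I_1\le2y^k$. Since $y^N\ge1/4$ and $m\le2k$,
\[
\beta(q)\ge\frac{N}{320000}\cdot\frac{y^k}{1+kq}\ge\frac{2ny^k}{1+kq}\ge nq\,I_1\ge(1-y^n)\,I_1 .\qedhere
\]
\end{proof}

Combining Corollary~\ref{cor:fr}(a) with Theorems~\ref{thm:lower} and~\ref{thm:markup}, we obtain our main result.

\begin{theorem}\label{thm:main}
For $n\le k$, we have $n/9\le t^*(n,k)\le10^6n$. For $n\ge k$, we have
\[
\max\{k/9,\ k\ln(n/k)-2k\}\le t^*(n,k)\le k\ln(n/k)+4k .
\]
In particular, $t^*(n,k)=\Theta(k\log(1+n/k))$.
\end{theorem}

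\section{Discussion}\label{sec:discussion}

We have determined, up to constant factors, how much competition replaces knowledge of the distribution in a market with profiled agents. The logarithmic lower bound uses heavy tails. \citet{CK25} work with monotone hazard rate (MHR) distributions, i.e., those with a density $f$ for which $f/(1-F)$ is non-decreasing. For this class, four bidders can replace a profiled agent altogether.

\begin{theorem}
For every MHR distribution, the second-price auction with $n+4k$ strategic bidders and no profiled agents has expected revenue at least $\OPT(n,k)$.
\end{theorem}

\begin{proof}
We use the known fact that the second-highest of four independent draws from an MHR distribution has expectation at least the mean of the distribution \citep{LP18,BCFLW25}. We also use that the expected second-highest valuation equals the expected highest virtual valuation \citep{M81}.

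Let $v$ be one valuation and let $\Phi$ be the highest of four independent virtual valuations. We claim that $\E[(\Phi-z)^+]\ge\E[(v-z)^+]$ for every real $z$. We may assume that $\pi=\Pr[v>z]$ is positive. Conditioning on $v>z$ preserves both the MHR property and the virtual valuations. For $j\in\{1,\dots,4\}$, let $G_j$ be the expectation of $(\text{highest virtual valuation}-z)^+$ over $j$ draws from the conditional distribution, and let $G_0=0$. By symmetry, $G_j\ge(j/4)G_4$. By the two facts above, $G_4\ge\E[v-z\mid v>z]$. The number $J$ of valuations above $z$ among four draws has mean $4\pi$, so
\[
\E[(\Phi-z)^+]\ge\E[G_J]\ge\pi G_4\ge\E[(v-z)^+].
\]

Applying the claim with $z$ equal to the highest score of the other agents, we see that replacing a profiled agent by four strategic bidders does not lower the expected highest score. After $k$ replacements, this expectation is the revenue of the second-price auction with $n+4k$ bidders.
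\end{proof}

Several questions remain. Our bounds for $n\ge k$ differ by $O(k)$, and we know the exact value of $t^*$ in the two-agent market but not in general. The constant in Theorem~\ref{thm:markup} has not been optimized; we expect the true one to be far smaller. Finally, we have no guarantee for $\mmu$ under wrong predictions. Returning a declined item to the bidders at the second price would reward them for bidding below the markup. It would be interesting to know whether $O(n)$ additional bidders suffice for a mechanism that, like $\mfr$, never earns less than the second-price auction.

\end{document}
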